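# Multilevel Flash Memories with Few Reads per Page: An Inverse-Square Law for Monotone Likelihood Ratio Channels

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask how much capacity a noisy multilevel flash memory loses when every page must be decoded from at most $r$ read thresholds fixed in advance. We consider memoryless cells with a monotone likelihood ratio, a class that includes arbitrarily placed levels in additive Gaussian or normal-Laplace noise. The loss is at most $c/r^2$ for a large absolute constant $c$, whatever the number $q$ of levels. For $r\geqslant3$, this is attained by at most $q-1$ independently encoded binary pages of unequal sizes and a many-to-one labeling of single cells. For Gaussian and normal-Laplace noise, the order $1/r^2$ is optimal, even with joint encoding and any number of pages. With one read per page, the sum rate of treating interference as noise is at most 2 nats under every single-cell labeling, while labeling groups of cells keeps the gap to capacity bounded. Finally, if the only errors are one-level shifts in a fixed direction, two reads and joint encoding achieve capacity exactly.

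## I. Introduction

A NAND flash memory stores data in the voltage levels of cells, which are read in large groups. One read compares all cells of a group with a common threshold and returns one bit per cell. The data in a group is divided into pages, and the time needed to retrieve a page grows with the number of reads it requires. Conventionally, a cell with $q=2^k$ levels holds one bit from each of $k$ pages. Some page then needs at least $(2^k-1)/k$ reads even without noise, and soft decoding needs more [18].

Huang, Siegel, and Yaakobi [9] modeled the pages as independent users of a multiple access channel. They compared Default Setting (DS) decoding, in which each page is decoded alone from its own thresholds, with Treating Interference as Noise (TIN) and Successive Cancelation (SC) decoding, which use all thresholds. On their channel models DS decoding is the worst of the three, and additional reads raise the rates further. Rate is thus bought with latency, at a price exponential in $k$.

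Two lines of work bear on this tradeoff. For noiseless cells, the random input/output (RIO) codes of Sharon and Alrod [17], developed further in [21], [22], use $q-1$ jointly encoded pages with one read each. They correspond to write-once memory (WOM) codes, and combining them with error correction was left as a research direction in [17]. Noisy binary WOMs are studied in [5], [8], [13]. The second line concerns a single quantizer. The best quantizer with $r$ output letters loses $O(r^{-2})$ in mutual information for binary inputs, and $\Theta(r^{-2/(q-1)})$ in the worst case for a fixed number $q$ of inputs [2], [11], [16].

However, a single quantizer with $r$ thresholds never retains more than $\ln(r+1)$ nats, and we know of no bound for noisy RIO coding that is uniform in $q$. This leaves a basic question: to operate within $\varepsilon$ of the capacity of the unquantized cell, must the number of reads per page grow with the number of levels?

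We show that it need not for memoryless cells with a monotone likelihood ratio (MLR), provided that up to $q-1$ pages of unequal sizes are allowed. On every such channel, $O(1/\sqrt\varepsilon)$ reads per page suffice for $\varepsilon\leqslant1$, with an absolute constant and independently encoded binary pages (Theorem 7). For additive Gaussian or normal-Laplace noise, this order is necessary for every code whose thresholds are fixed in advance (Theorem 9). We then treat one and two reads. With one read, the DS sum rate of any single-cell labeling is at most 2 nats (Theorem 11), but labeling groups of cells gives a bounded gap on all MLR channels (Theorem 12). With two reads and joint encoding, capacity is attained exactly on the early stage Program/Erase (P/E) cycling and data retention models of [9], for every $q$ (Theorem 13). The absolute constants in Theorems 7 and 12 are large, so these two results are scaling laws rather than numerical guarantees for present devices.

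Our main construction assigns a page to each node of a binary tree on the levels. It draws on multilevel coding [10], many-to-one mappings [6], the layout of wavelet trees [7], and the reduction of quantization to binary problems in [2], [16]. The step that removes the dependence on $q$ is Lemma 3: in suitable coordinates, the noise of every MLR channel has mean absolute value at most 2.

Section II presents the model, and Section III introduces the labeling and its decoder. Section IV proves the inverse-square law. Section V treats one and two reads, and Section VI concludes.

Information is measured in nats. We write $[i:j]=\{i,\ldots,j\}$, $h$ for the binary entropy function, and $\mathrm{TV}$ for total variation distance. If $E$ is an event, $I(X;Y|E)$ is the mutual information under the law conditioned on $E$. We often use $\ln(1+x)\leqslant\sqrt x$, which implies $h(x)\leqslant2\sqrt x$.

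## II. System Model for Flash Memories with Limited Reads

A cell programmed to level $V=v\in[0:q-1]$ returns a voltage $Y\in\mathbb R$ with density $w_v$ and distribution function $F_v$, independently of the other cells. Its capacity is $C=\max_{p(v)}I(V;Y)$.

For two densities, write $g\preceq g'$ if $g(y)g'(y')\geqslant g(y')g'(y)$ for all $y<y'$.

**Definition 1** *The channel has a monotone likelihood ratio (MLR) if $w_u\preceq w_v$ for all $u<v$.*

The defining inequality is bilinear. Hence $g\preceq g'$ whenever $g$ is a mixture of $w_0,\ldots,w_i$ and $g'$ is a mixture of $w_i,\ldots,w_{q-1}$.

**Example 1** Let $Y=A_V+Z$, where $A_0<\cdots<A_{q-1}$ are arbitrary voltages and $Z$ is independent noise with a log-concave density. This channel is MLR. Gaussian noise is log-concave. So is the normal-Laplace noise used in [9], which is a convolution of two log-concave densities.

A discrete output $j$ is represented by letting $Y$ be uniform on $[j,j+1)$. The early stage P/E cycling model of [9] has $\lfloor Y\rfloor\in\{V,V+1\}$, and the data retention model has $\lfloor Y\rfloor\in\{V-1,V\}$. Both are MLR, whereas the late stage model is not. If only integer thresholds are available, any other threshold can be simulated by two reads and a coin toss for each cell.

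An *$r$-read quantizer* cuts $\mathbb R$ at no more than $r$ thresholds and reports the interval containing $Y$.

**Definition 2** *An $r$-read code of length $n$ maps independent uniform messages $M_1,\ldots,M_L$, one per page, to levels $V^n$. Page $i$ has a fixed $r$-read quantizer $Q_i$ and is decoded from $Q_i(Y_1),\ldots,Q_i(Y_n)$. The sum rate is $\frac1n\sum_iH(M_i)$. We denote by $C_r$ the supremum of the sum rates achievable with the largest page error probability tending to zero. The number $L$ is arbitrary and may depend on $n$.*

*The code has independent pages if $L\leqslant q-1$, each $M_i$ is encoded separately into a binary word $x_i^n$, and $V_t=\sigma(x_{1,t},\ldots,x_{L,t})$ for a single labeling $\sigma:\{0,1\}^L\to[0:q-1]$. The corresponding supremum is $C_r^{\rm ind}$.*

We have $C_r^{\rm ind}\leqslant C_r\leqslant C$, where the last inequality is a special case of Lemma 8 below. Codes with independent pages follow the model of [9], except that $\sigma$ need not be bijective and the bits need not be uniform.

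For fixed $L$, all pages together use at most $Lr$ thresholds, so
$$\text{sum rate}\leqslant\ln(Lr+1).\tag{1}$$
Storing $\ln q-O(1)$ nats per cell therefore requires $\Omega(q/r)$ pages. Fast access to every page forces the pages to be numerous. Our concern is the latency of one page, not the number of reads needed to retrieve them all.

## III. Tree Labeling and Local Successive Cancelation Decoding

We begin with the noiseless version of the construction.

**Example 2** Place $q=2^k$ noiseless levels at the leaves of a complete binary tree, and give each internal node its own page of uniform bits. To program a cell, start at the root and follow the bits of the nodes visited. A node's page is read with three thresholds, at the two ends and the middle of its range of levels. These reveal its bit in the cells that visited the node, and mark all other cells as erased. The erasure channels at one depth have total capacity one bit, so the sum rate is $k$ bits. For $q=32$ this uses three reads per page, while by (1) a five-page scheme needs at least seven.

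With noise, the tree must be matched to the channel. Assume that the channel is MLR, and set
$$d_i=\mathrm{TV}(w_i,w_{i+1}),\qquad \bar F_i=\tfrac12(F_i+F_{i+1}),\qquad i\in[0:q-2].$$
After deleting duplicate levels, we may assume that all $d_i>0$. Define
$$s(v)=\sum_{i<v}d_i,\qquad \tau(y)=\sum_{i=0}^{q-2}d_i\bar F_i(y),\qquad S=s(q-1).$$
The function $\tau$ is nondecreasing with values in $[0,S]$. Thus one read decides whether $\tau(Y)\geqslant t$, for any given $t$. The following lemma shows that the noise has bounded size in these coordinates.

**Lemma 3.** *For every MLR channel and all levels $u,v$,*
$$\mathrm{TV}(w_u,w_v)\leqslant|s(u)-s(v)|,\qquad \mathbb E\big[\,|\tau(Y)-s(v)|\ \big|\ V=v\big]\leqslant2.$$

*Proof:* The first bound is the triangle inequality. For the second, fix $i$. Let $\bar w_i=(w_i+w_{i+1})/2$, and let $y(t)$ be the quantile function of $\bar F_i$. Then $F_i(y)-F_{i+1}(y)=\psi(\bar F_i(y))$, where
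$$\psi(t)=\int_0^t\frac{w_i-w_{i+1}}{\bar w_i}\big(y(u)\big)\,du .$$
By MLR the integrand is nonincreasing, so $\psi$ is concave. Also $\psi(0)=\psi(1)=0$ and $\max\psi=d_i$. Therefore
$$F_i-F_{i+1}\geqslant d_i\min\{\bar F_i,1-\bar F_i\}.\tag{2}$$

Let $v\leqslant i$, so that $w_v\preceq\bar w_i$, and write $\mathbb E_v$ for expectation given $V=v$. If $w_v(y)>0=\bar w_i(y)$, then $\bar w_i$ vanishes to the left of $y$, so $\bar F_i(y)=0$. Where $\bar w_i>0$, the ratio $w_v/\bar w_i$ is nonincreasing. Hence the law of $T=\bar F_i(Y)$ given $V=v$ consists of a possible atom at $0$ and a nonincreasing density $f$ on $(0,1)$.

The function $\kappa(t)=2\min\{t,1-t\}-t$ vanishes at $0$ and has integral zero over $[0,1]$. It is nonnegative on $[0,\frac23]$ and nonpositive on $[\frac23,1]$. So $\mathbb E_v\kappa(T)\geqslant f(\frac23)\int_0^1\kappa=0$. With (2), this gives
$$d_i\,\mathbb E_v\bar F_i(Y)\leqslant2\,\mathbb E_v[F_i(Y)-F_{i+1}(Y)]\qquad(v\leqslant i).$$
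By symmetry, $d_i\,\mathbb E_v[1-\bar F_i(Y)]$ obeys the same bound when $v>i$. Finally,
$$\tau(Y)-s(v)=\sum_{i\geqslant v}d_i\bar F_i(Y)-\sum_{i<v}d_i\big(1-\bar F_i(Y)\big).$$
The bounds on the terms telescope, and $\mathbb E_v|\tau(Y)-s(v)|\leqslant2\,\mathbb E_v[F_0(Y)-F_{q-1}(Y)]\leqslant2$. ∎

We now define the **tree labeling**. Fix an input distribution $p(v)$, an integer $J\geqslant0$ with $2^J>S$, and an offset $\xi\in(-2^J,0]$. A *$j$-interval* is a set $\xi+[b2^j,(b+1)2^j)$ with $b,j\in\mathbb Z$. A *node of scale $j\leqslant J$* is a $(j+1)$-interval $\nu$ for which the event $E_\nu=\{s(V)\in\nu\}$ has positive probability. The only node of scale $J$ is the root $\xi+[0,2^{J+1})$, which contains $[0,S]$.

Let $p_\nu$ be the probability, given $E_\nu$, that $s(V)$ lies in the upper half of $\nu$. Assign independent bits $X_\nu\sim\mathrm{Bernoulli}(p_\nu)$ to the nodes. At most $q-1$ nodes have $0<p_\nu<1$. These are the pages, and all other bits are constants. The labeling starts at the root and moves from $\nu$ to its upper half if $X_\nu=1$, and to its lower half otherwise. After finitely many steps only one level of positive probability remains, and this level is written.

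The written level $V$ has distribution $p(v)$. The event $E_\nu$ depends only on the bits of the proper ancestors of $\nu$, so it is independent of $X_\nu$. Given its complement $E_\nu^c$, the bit $X_\nu$ is independent of $Y$. Applying the chain rule to the nested intervals containing $s(V)$ gives
$$I(V;Y)=\sum_\nu I_\nu,\qquad I_\nu=P(E_\nu)\,I(X_\nu;Y|E_\nu).\tag{3}$$

At a node of scale $j$, Lemma 3 shows that the two densities of $Y$ given $E_\nu$ and $X_\nu$ are at total variation distance at most $2^{j+1}$. A binary-input channel with distance $\delta$ is degraded from an erasure channel with erasure probability $1-\delta$, so it carries at most $\delta\ln2$ nats. Hence, for $m\geqslant0$,
$$\sum_{\nu\text{ of scale}<-m}I_\nu\leqslant2^{1-m}\ln2.\tag{4}$$

In **Local Successive Cancelation (LSC)** decoding, each node $\nu$ has a quantizer $Q_\nu$ and an *anchor*, which is $\nu$ or one of its ancestors. All nodes on the path from the anchor to $\nu$ must have that same anchor. Let $\mathcal A(\nu)$ be this path with $\nu$ removed. To retrieve page $\nu$, we read the thresholds of all quantizers on the path and decode its codewords from the anchor downward. Put
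$$Z_\nu=Q_\nu(Y),\qquad R_\nu=I(X_\nu;Z_\nu|X_{\mathcal A(\nu)}).$$
If every node is its own anchor, this is DS decoding.

**Lemma 4.** *If each such path uses at most $r$ distinct thresholds, then $C_r^{\rm ind}\geqslant\sum_\nu R_\nu$.*

*Proof:* Draw the codebooks independently, with i.i.d. $\mathrm{Bernoulli}(p_\nu)$ entries and rates below $R_\nu$. Use a single codeword if $R_\nu=0$. Decode $\nu$ by joint typicality with $Z_\nu^n$ and the words already decoded for $\mathcal A(\nu)$. The stored words and the outputs are i.i.d. across cells, and a wrong word for $\nu$ is independent of them. Since $R_\nu=I(X_\nu;Z_\nu,X_{\mathcal A(\nu)})$, the packing lemma [4] shows that the probability of a first error at $\nu$ tends to zero. A union bound over the finitely many pages completes the proof. ∎

## IV. Performance with $r$ Reads per Page

### A. Achievable Rates

The rate $R_\nu$ falls short of $I_\nu$ for two reasons. The voltage is quantized, and the decoder does not know exactly which cells visited $\nu$. The next lemma bounds the first loss. It refines the binary $O(m^{-2})$ bound of [11] by a factor that is small when the bit is either almost determined by $Y$ or almost independent of it.

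**Lemma 5.** *Let $X\sim\mathrm{Bernoulli}(p)$, let $Y$ have a density, and suppose that $\lambda(y)=P(X=1|Y=y)$ is nondecreasing. Put*
$$\delta=\mathbb E\min\{\lambda(Y),\,1-\lambda(Y),\,|\lambda(Y)-p|\}.$$
*For every integer $m\geqslant1$, some $5m$-read quantizer $Q$ satisfies $I(X;Y)-I(X;Q(Y))\leqslant8\sqrt\delta/m^2$.*

*Proof:* If $\delta=0$, then $\lambda(Y)$ takes at most three values, and two reads lose nothing. Otherwise let $\varphi(x)=\arcsin\sqrt x$ and $a=\delta^{1/4}$.

Consider a quantizer interval on which $\lambda\in[x,x']$, with conditional mean $\mu$. The conditional variance of $\lambda$ is at most $(\mu-x)(x'-\mu)$. Bounding relative entropy by $\chi^2$-divergence, the mutual information between $X$ and $Y$ given this interval is zero if $\mu\in\{0,1\}$, and otherwise at most
$$\begin{aligned}(\mu-x)(x'-\mu)\Big(\frac1\mu+\frac1{1-\mu}\Big)&\overset{(a)}{\leqslant}(\sqrt{x'}-\sqrt x)^2+(\sqrt{1-x}-\sqrt{1-x'})^2\\&\overset{(b)}{\leqslant}\big(\varphi(x')-\varphi(x)\big)^2.\end{aligned}\tag{5}$$
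Step (a) uses $\mu+xx'/\mu\geqslant2\sqrt{xx'}$ and its analogue for $1-\mu$. Step (b) compares a chord of the unit circle with its arc.

Cut $[0,\pi/2]$ at the multiples of $\pi/(2m)$, and at the points $\theta+ia/m$ with $|i|\leqslant m$ and $\theta\in\{0,\varphi(p),\pi/2\}$. At most $5m$ of these points are interior. Since $\varphi(\lambda(y))$ is nondecreasing, they define a $5m$-read quantizer.

Every piece has length at most $\pi/(2m)$. The piece containing $\varphi(\lambda(Y))$ has length at most $a/m$, unless $\varphi(\lambda(Y))$ is at distance at least $a$ from all three values of $\theta$. For $\phi,\theta\in[0,\pi/2]$,
$$|\sin^2\phi-\sin^2\theta|=|\sin(\phi-\theta)|\sin(\phi+\theta)\geqslant\sin^2(\phi-\theta)\geqslant\frac{4(\phi-\theta)^2}{\pi^2}.$$
By Markov's inequality, the exceptional event has probability at most $\pi^2\delta/(4a^2)$. Averaging (5) gives
$$I(X;Y|Q(Y))\leqslant\frac{a^2}{m^2}+\frac{\pi^2}{4m^2}\cdot\frac{\pi^2\delta}{4a^2}=\Big(1+\frac{\pi^4}{16}\Big)\frac{\sqrt\delta}{m^2}\leqslant\frac{8\sqrt\delta}{m^2}.\qquad∎$$

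The next lemma bounds the second loss. It contains no factor $\ln(1/\alpha)$, which is essential because a typical node is visited by very few cells.

**Lemma 6.** *Let $X$ be binary and $Z$ finite-valued. Let $E$ be an event of probability $\alpha>0$ that is independent of $X$, and suppose that $X$ and $Z$ are independent given $E^c$. If the event $\hat E$ is determined by $Z$ and $\beta=P(E\triangle\hat E)$, then*
$$I(X;Z)\geqslant\alpha\,I(X;Z|E)-\sqrt{6\alpha\beta}.$$

*Proof:* Let $T$ be the indicator of $E$. The hypotheses give $\alpha I(X;Z|E)=I(X;Z,T)=I(X;Z)+I(X;T|Z)$. We split the last term according to whether $\hat E$ occurs.

Put $a=P(E\cap\hat E)$ and $b=P(\hat E\setminus E)$. The values of $Z$ in $\hat E$ contribute at most
$$P(\hat E)H(T|\hat E)=a\ln(1+b/a)+b\ln(1+a/b)\leqslant2\sqrt{ab}\leqslant2\sqrt{\alpha b}.$$

For any other value $z$, we have $P_{X|z,T=0}=P_X$, and so
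$$I(X;T|Z=z)\leqslant\sum_tp(t|z)D(P_{X|z,t}\|P_X)\leqslant\sum_xP(X=x,E\,|\,Z=z)\ln\frac1{p(x)}.$$
Let $b_x=P(\{X=x\}\cap E\setminus\hat E)$. Then $b_x\leqslant\alpha p(x)$ and $b_0+b_1=\beta-b$. These values of $z$ therefore contribute at most
$$\sum_xb_x\ln\frac\alpha{b_x}\leqslant\sum_x\sqrt{\alpha b_x}\leqslant\sqrt{2\alpha(\beta-b)}.$$
By the Cauchy–Schwarz inequality, the two contributions sum to at most $\sqrt{6\alpha\beta}$. ∎

We can now prove the main result.

**Theorem 7.** *There is an absolute constant $c_1$ such that every MLR channel, with any number of levels, satisfies*
$$C-C_r^{\rm ind}\leqslant\min\{9,\ c_1/r^2\}\qquad\text{for all }r\geqslant3.$$

*Proof:* Use the tree labeling for a capacity-achieving $p(v)$. As in other uses of randomly shifted grids [1], let $\xi$ be uniform on $(-2^J,0]$. For given $\xi$, let $e_j$ be the probability that $s(V)$ and $\tau(Y)$ lie in different $j$-intervals. Then $e_{j+1}\leqslant e_j$. The law of $(V,Y)$ does not depend on $\xi$, so Lemma 3 gives
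$$\mathbb E_\xi\,e_j\leqslant2^{-j}\,\mathbb E|\tau(Y)-s(V)|\leqslant2^{1-j}\qquad(j\leqslant J).\tag{6}$$
Let $\Delta_j=\sum(I_\nu-R_\nu)$, summed over the nodes of scale $j$. By (3) and Lemma 4, it suffices to bound $\mathbb E_\xi\sum_j\Delta_j$ for a decoder using at most $r$ reads. We treat each scale in one of three ways.

*1) Silent scales:* Each node is its own anchor and has no thresholds. Then $R_\nu=0$, and (4) bounds the loss.

*2) Hard scales:* Each node $\nu$ is its own anchor and compares $\tau(Y)$ with its two ends and its midpoint. Let $\epsilon_\nu$ be the probability, given $E_\nu$, that $\tau(Y)$ is outside the half of $\nu$ containing $s(V)$. By Fano's inequality,
$$I(X_\nu;Y|E_\nu)-I(X_\nu;Z_\nu|E_\nu)\leqslant H(X_\nu|Z_\nu,E_\nu)\leqslant2\sqrt{\epsilon_\nu}.$$
Apply Lemma 6 with $E=E_\nu$ and $\hat E=\{\tau(Y)\in\nu\}$, and let $\beta_\nu$ be the resulting value of $\beta$. Over the nodes of scale $j$,
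$$\sum P(E_\nu)=1,\qquad\sum P(E_\nu)\epsilon_\nu=e_j,\qquad\sum\beta_\nu\leqslant2e_{j+1}\leqslant2e_j.$$
The Cauchy–Schwarz inequality yields
$$\Delta_j\leqslant2\sqrt{e_j}+\sqrt{12e_j}\leqslant6\sqrt{e_j}.\tag{7}$$

Make all scales $j\geqslant0$ hard and all others silent. This uses three reads. Using $\Delta_j\leqslant\ln2$ for $0\leqslant j\leqslant6$, together with (4), (6), and (7), we obtain
$$C-C_3^{\rm ind}\leqslant2\ln2+7\ln2+6\sum_{j\geqslant7}2^{(1-j)/2}<9.$$
It remains to prove the bound $c_1/r^2$ for $r\geqslant33$.

*3) Soft scales:* Let $m=\lfloor r/33\rfloor$ and choose $J>m$. Scales $j>m$ are now hard, scales $j<-m$ are silent, and scales $|j|\leqslant m$ are *soft*. A soft node $\nu$ of scale $j$ is anchored at the node $B$ of scale $m$ that contains it.

By MLR, the posterior $\lambda$ of $X_\nu$ given $E_\nu$ and $Y=y$ is nondecreasing in $y$. We may therefore apply Lemma 5 conditionally on $E_\nu$, with parameter
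$$m_j=\big\lceil m/(1+j^2)\big\rceil .$$
Let $Q_\nu$ consist of the resulting thresholds and the two that decide $\hat E_B=\{\tau(Y)\in B\}$. Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<3.2$, the number of thresholds on a path is at most
$$2+5\sum_{|j|\leqslant m}m_j\leqslant2+5(3.2m+2m+1)\leqslant33m\leqslant r.$$

Let $\delta_\nu$ be the value of $\delta$ in Lemma 5. It is at most the smallest error probability in guessing $X_\nu$ from $Y$ given $E_\nu$, so $\delta_\nu\leqslant\epsilon_\nu$. If $g_0,g_1$ are the densities of $Y$ given the two halves of $\nu$, then also
$$\delta_\nu\leqslant\mathbb E\big[|\lambda(Y)-p_\nu|\,\big|\,E_\nu\big]=2p_\nu(1-p_\nu)\mathrm{TV}(g_0,g_1)\leqslant2^j.$$
Summing over scale $j$ and using the concavity of the square root,
$$\sum_\nu\big(I_\nu-P(E_\nu)I(X_\nu;Z_\nu|E_\nu)\big)\leqslant\frac{8\sqrt{\min\{2^j,e_j\}}}{m_j^2}.\tag{8}$$

Next, let $D_\nu$ be the event that the bits $X_{\mathcal A(\nu)}$ lead from $B$ to $\nu$, whether or not the cell reaches $B$. Then $E_\nu=E_B\cap D_\nu$. Moreover, $E_B$, $D_\nu$, and $X_\nu$ are mutually independent, as they involve disjoint sets of bits. Given $E_B^c$, the output $Y$ is independent of all bits at or below $B$. So Lemma 6 applies conditionally on $D_\nu$, with $E=E_B$ and $\hat E=\hat E_B$. Writing $\beta'_\nu=P(D_\nu\cap(E_B\triangle\hat E_B))$, we get
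$$R_\nu\geqslant P(D_\nu)I(X_\nu;Z_\nu|D_\nu)\geqslant P(E_\nu)I(X_\nu;Z_\nu|E_\nu)-\sqrt{6P(E_\nu)\beta'_\nu}.\tag{9}$$
For fixed $B$ and $j$, the events $D_\nu$ are disjoint. Hence, over scale $j$,
$$\sum_\nu\beta'_\nu\leqslant\sum_BP(E_B\triangle\hat E_B)\leqslant2e_{m+1}.$$
Combining (8) and (9) with the Cauchy–Schwarz inequality gives
$$\Delta_j\leqslant\frac{8(1+j^2)^2}{m^2}\sqrt{\min\{2^j,e_j\}}+\sqrt{12e_{m+1}}\qquad(|j|\leqslant m).\tag{10}$$

Finally, average (4), (7), and (10) over $\xi$, using (6) and Jensen's inequality:
$$\mathbb E_\xi\sum_j\Delta_j\leqslant\frac8{m^2}\sum_{j\in\mathbb Z}(1+j^2)^2\,2^{(1-|j|)/2}+(2m+1)\sqrt{12}\,2^{-m/2}+6\sum_{j>m}2^{(1-j)/2}+2^{1-m}.$$
The first series converges, and the other terms decay exponentially in $m$. None of them depends on the channel. Since $m\geqslant r/66$, some offset $\xi$ has loss at most $c_1/r^2$. ∎

**Remark 1** The three-read scheme also gives a bound without MLR. Suppose that, for some input distribution, a nondecreasing detector $\tau:\mathbb R\to[0:q-1]$ has $\mathbb E|\tau(Y)-V|\leqslant\rho$. Build the tree with $s(v)=v$. Nodes of negative scale contain one level each and contribute nothing to (3). Inequality (7) still holds, and $\mathbb E_\xi e_j\leqslant\rho2^{-j}$. Thus $C_3^{\rm ind}\geqslant I(V;Y)-21\sqrt\rho$. This applies, for example, to the late stage P/E cycling model and to level-dependent noise variances. □

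### B. A Matching Converse

A lower bound on the loss of one quantizer does not bound $C_r$, because the pages together may use arbitrarily many thresholds. We instead find one channel that is less noisy, in the sense of Körner and Marton [12], than every $r$-read quantization.

**Lemma 8.** *Suppose that a channel from $V$ to $Z$ satisfies $I(U;Q(Y))\leqslant I(U;Z)$ for every $r$-read quantizer $Q$ and every Markov chain $U-V-(Y,Z)$ with $U$ finite. Then $C_r\leqslant\max_{p(v)}I(V;Z)$.*

*Proof:* Consider a code whose page error probabilities are at most $\epsilon\leqslant1/2$. Replace the outputs $Q_i(Y_t)$ by $Z_t$, one cell at a time. The hypothesis, applied conditionally on the outputs of the other cells, shows that no replacement decreases the information about $M_i$. Fano's inequality then gives
$$H(M_i|Z^n)\leqslant\big(\epsilon+h(\epsilon)/\ln2\big)H(M_i),$$
since $H(M_i)$ is either zero or at least $\ln2$. Summing over the pages,
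$$\big(1-\epsilon-h(\epsilon)/\ln2\big)\sum_iH(M_i)\leqslant I(M_1,\ldots,M_L;Z^n)\leqslant n\max_{p(v)}I(V;Z).\qquad∎$$

**Theorem 9.** *Let $q\geqslant2$. Suppose that the densities $w_v$ are positive, continuously differentiable, and linearly independent, and that $\int w_u^2/w_v<\infty$ for all $u,v$. Then there is a constant $c>0$, depending on the channel, such that*
$$C-C_r\geqslant c/(r+1)^2\qquad\text{for all }r\geqslant1.$$

*Proof:* We compare with an erasure channel through a $\chi^2$ criterion, as in [14]. Let $p$ be a distribution on the levels, and let $a\in\mathbb R^q$ satisfy $\sum a_v=0$ and $\sum a_v^2=1$. The pairs $(p,a)$ form a compact set. Put
$$f=\sum_vp_vw_v,\qquad g=\frac1f\sum_va_vw_v.$$
For $Y\sim f$, define $\Phi=\mathbb E\,g(Y)^2$ and $\Phi_Q=\mathbb E\big(\mathbb E[g(Y)|Q(Y)]\big)^2$. Since some $p_v\geqslant1/q$, we have $\Phi\leqslant\Phi_{\max}:=q\max_v\sum_u\int w_u^2/w_v$.

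The function $g$ has mean zero, and by linear independence it is not identically zero. So $g'(y)\neq0$ for some $y$. Both $f$ and $g'$ are jointly continuous in $(p,a,y)$. By compactness, there is one $\gamma>0$ such that every pair $(p,a)$ has an interval of length $\gamma$ on which $f\geqslant\gamma$ and $|g'|\geqslant\gamma$.

An $r$-read quantizer cuts this interval into at most $r+1$ pieces, of lengths $l_i$. On a piece of length $l$, we have $\int(g-b)^2\,dy\geqslant\gamma^2l^3/12$ for every constant $b$. Therefore
$$\Phi-\Phi_Q=\mathbb E\,\mathrm{Var}\big(g(Y)\,|\,Q(Y)\big)\geqslant\frac{\gamma^3}{12}\sum_il_i^3\geqslant\frac{\gamma^6}{12(r+1)^2}.$$
Thus $\Phi_Q\leqslant(1-\eta)\Phi$, where $\eta=\gamma^6/(12\Phi_{\max}(r+1)^2)$. By homogeneity, this holds for every $a$ with zero sum.

For two mixtures $f_0,f_1$ of the $w_v$, let $f_t=(1-t)f_0+tf_1$. Taylor's formula gives
$$D(f_1\|f_0)=\int_0^1(1-t)\int\frac{(f_1-f_0)^2}{f_t}\,dy\,dt .$$
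The inner integral is a value of $\Phi$, and the same identity holds after quantization with $\Phi_Q$ in its place. So quantization multiplies every such divergence by at most $1-\eta$. It follows that $I(U;Q(Y))\leqslant(1-\eta)I(U;Y)$ whenever $U-V-Y$ is a Markov chain.

Let $Z$ be $Y$ erased with probability $\eta$. Lemma 8 gives $C_r\leqslant(1-\eta)C$, and $C>0$ because the densities are distinct. ∎

**Corollary 10.** *For any $q\geqslant2$ distinct levels in additive Gaussian or normal-Laplace noise, both $C-C_r$ and $C-C_r^{\rm ind}$ are $\Theta(r^{-2})$ as $r\to\infty$. The suprema of these two gaps over all MLR channels are also $\Theta(r^{-2})$.*

*Proof:* By Example 1 and Theorem 7, we only need the hypotheses of Theorem 9. Both noise densities are positive and smooth. Distinct translates of a density are linearly independent, as one sees from their Fourier transforms near the origin. For Gaussian noise, $w_u^2/w_v$ is a multiple of a Gaussian density. For normal-Laplace noise, $w_u/w_v$ is bounded, because this holds for translates of a Laplace density and is preserved by convolution. ∎

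**Remark 2** MLR cannot be weakened to stochastic ordering in Theorem 7. Let $w_v$ be uniform on $\bigcup_{i=0}^{T-1}[qi+v,qi+v+1)$, where $T\geqslant r$. These densities are stochastically increasing, and $C=\ln q$. An $r$-read quantizer is constant on all but $r$ of the $T$ periods, and the period containing $Y$ is independent of $V$. Its output is therefore degraded from a $q$-ary erasure channel with erasure probability $1-r/T$. Lemma 8 gives $C_r\leqslant(r/T)\ln q$. □

## V. Extension to One and Two Reads

### A. Quantization with One Read

We first show that, with one read, no labeling of single cells lets DS decoding reach 3 bits per cell.

**Theorem 11.** *Let $X_1,\ldots,X_L$ be independent finite-valued inputs, and let $V=\sigma(X_1,\ldots,X_L)$ for any map $\sigma$. For every channel and all one-read quantizers $Q_i$,*
$$\sum_{i=1}^LI(X_i;Q_i(Y))\leqslant2\text{ nats}<2.89\text{ bits}.$$

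*Proof:* Order the pages so that their thresholds satisfy $\theta_1\leqslant\cdots\leqslant\theta_L$, and let $Z_i=\mathbf 1\{Y\geqslant\theta_i\}$. There is a random $T\in[0:L]$ such that $Z_i=1$ exactly when $i\leqslant T$. For $z\in\{0,1\}$, put $\Lambda_i^z=p(X_i|Z_i=z)/p(X_i)$, or $\Lambda_i^z=1$ if $P(Z_i=z)=0$. Then
$$\sum_iI(X_i;Z_i)=\mathbb E\ln\Big(\prod_{i\leqslant T}\Lambda_i^1\prod_{i>T}\Lambda_i^0\Big)\leqslant\mathbb E\ln\max_{0\leqslant t\leqslant L}\prod_{i\leqslant t}\Lambda_i^1+\mathbb E\ln\max_{0\leqslant t\leqslant L}\prod_{i>t}\Lambda_i^0.$$
Each $\Lambda_i^z$ is a nonnegative function of $X_i$ with mean one. The first product is thus a martingale in $t$, and the second is a martingale in $L-t$. By Doob's maximal inequality, each maximum exceeds $e^u$ with probability at most $e^{-u}$. Each expectation is therefore at most $\int_0^\infty e^{-u}du=1$. ∎

**Remark 3** Theorem 11 bounds the DS sum rate, and it is not a converse for $C_1^{\rm ind}$. It is an analogue, for arbitrary labelings, of the limit of $\pi^2/6$ nats for a WOM whose writer and reader do not know the previous state [20]. □

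The obstruction disappears when cells are labeled in groups. We use coset coding [3] on short groups, so that one misread cell damages little data. An outer code then protects the syndromes, in the spirit of tensor product codes [19].

**Theorem 12.** *Every MLR channel satisfies $C-C_1\leqslant45\ln2$. This is achieved by separately encoded pages, a fixed labeling of at most $q$ cells at a time, and DS decoding. Consequently, $C-C_r\leqslant c_2/r^2$ for all MLR channels and all $r\geqslant1$, with an absolute constant $c_2$.*

*Proof:* Let $N=2^k$ satisfy $N\leqslant S+1<2N$. Since all $d_i\leqslant1$, we have $N\leqslant q$. In (3) with $\xi=0$, the nodes of nonnegative scale contribute $I(\lfloor s(V)\rfloor;Y)\leqslant\ln(S+1)$. By (4),
$$C\leqslant(k+3)\ln2.\tag{11}$$

For each $g\in[0:N-1]$, there is a level $v_g$ with $s(v_g)\in[g,g+1)$, again because $d_i\leqslant1$. We use only these levels, and the dyadic tree on $[0,N)$. At scale $j\in[0:k-1]$ it has $n_j=N/2^{j+1}$ nodes. Node $\nu$ makes one read, comparing $\tau(Y)$ with its midpoint $t_\nu$. Call a cell *misread at $\nu$* if $\mathbf 1\{\tau(Y)\geqslant t_\nu\}\neq\mathbf 1\{s(V)\geqslant t_\nu\}$.

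*1) Misreads:* For a uniformly chosen level $v_g$, let $f_j$ be the expected number of nodes of scale $j$ at which a cell is misread. With $\Gamma=|\tau(Y)-s(V)|$, this number is at most $1+\Gamma/2^{j+1}$. It is zero unless $\Gamma\geqslant2^{j/2}$ or $s(V)$ is closer than $2^{j/2}$ to a midpoint. By Lemma 3,
$$f_j\leqslant2^{-j}+2\cdot2^{-j/2}+\frac{2\cdot2^{j/2}+2}{2^{j+1}}\leqslant5\cdot2^{-j/2}.\tag{12}$$

*2) Labeling:* We move $N$ cells down the tree together, one scale at a time. At scales $j<32$, each cell chooses a half by a fair coin and no data is stored. For $j\geqslant32$, put
$$i=\lfloor j/8\rfloor,\qquad\mu=8^i,\qquad\ell=8^i-2\cdot4^i.$$
Split the $N$ cells into fixed groups of size $\mu n_j$, a number that divides $N$. For each group, each page $\nu$ of scale $j$ supplies an independent uniform symbol $X\in\mathbb F_2^\ell$. There are $N/\mu$ such symbols at this scale. Each has its own independent uniform binary matrix $\mathbf H$ of size $\ell\times\mu n_j$.

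Let $\mathbf z$ list the bits $\mathbf 1\{s(V)\geqslant t_\nu\}$ over the group. The entries of the cells now at $\nu$ are *free*, and the others were fixed at higher scales. If the free columns of $\mathbf H$ have rank $\ell$, choose the free entries uniformly among the solutions of $\mathbf H\mathbf z=X$. Otherwise choose them uniformly without constraint.

Since $X$ is uniform, in both cases the free entries are independent fair bits, given all matrices and all choices at higher scales. These choices are also independent across nodes and groups. Thus the $N$ written levels are independent and uniform on $\{v_g\}$.

*3) Rates:* The number of free entries is binomial with mean $\mu$. By Chebyshev's inequality, it is below $\mu-4^i=\ell+4^i$ with probability at most $2^{-i}$. Otherwise the rank is deficient with probability at most $2^{-4^i}\leqslant2^{-i}$.

The reader obtains a noisy version $\hat{\mathbf z}$ of $\mathbf z$ and forms $\hat X=\mathbf H\hat{\mathbf z}$. Averaged over the $n_j$ nodes, the probability that a given group contains a misread cell is at most $\mu f_j$, which is at most $5\cdot2^{-i}$ by (12). So $P(\hat X\neq X)$ averages at most $7\cdot2^{-i}$. By Fano's inequality, the symbols of scale $j$ satisfy
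$$\frac1N\sum I(X;\hat X)\geqslant\frac{\ell(1-7\cdot2^{-i})-1}{\mu}\ln2\geqslant(1-10\cdot2^{-i})\ln2.$$
The total over all scales is at least $\big(k-32-80\sum_{i\geqslant4}2^{-i}\big)\ln2=(k-42)\ln2$.

Let $\omega$ collect the matrices and all auxiliary randomness. Let $\mathbf X_\nu$ collect the symbols of page $\nu$, and let $\mathbf Z_\nu$ be its $N$ read bits. The symbols are independent of each other and of $\omega$, and each estimate for page $\nu$ is a function of $(\mathbf Z_\nu,\omega)$. Hence
$$\sum_\nu I(\mathbf X_\nu;\mathbf Z_\nu|\omega)\geqslant N(k-42)\ln2.$$
Fix a value of $\omega$ attaining this bound. The labeling is then deterministic. Independent random codes over successive sets of $N$ cells achieve this sum rate, by the argument of Lemma 4. With (11), this proves the first two claims. The last follows from Theorem 7 and $C_2\geqslant C_1$. ∎

### B. Quantization with Two Reads

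On the early stage P/E cycling model, DS decoding with Gray labeling uses two reads for the upper page and is strictly worse than TIN decoding, already for $q=4$ [9, Theorem 5]. With joint encoding, two reads lose nothing for any $q$.

**Theorem 13.** *For every discrete-output channel with $\lfloor Y\rfloor\in\{V,V+1\}$, and for every one with $\lfloor Y\rfloor\in\{V-1,V\}$, we have $C_2=C$. Only integer thresholds are needed.*

*Proof:* Shifting the output by one reduces the second case to the first. We use the following form of Marton's inner bound [15], [4, Ch. 8]. Let $V$ be a function of finite random variables $U_1,\ldots,U_L$, and let receiver $j$ observe the channel output $Z_j$. If all the numbers
$$R_j=I(U_j;Z_j)-I(U_j;U^{j-1}),\qquad U^{j-1}=(U_1,\ldots,U_{j-1}),$$
are nonnegative, then every sum rate below $\sum_jR_j$ is achievable.

Take a capacity-achieving $V$ and put $U_j=\mathbf 1\{V\geqslant j\}$ for $j\in[1:q-1]$. Page $j$ reads at $j$ and $j+1$, so $Z_j$ tells whether $\lfloor Y\rfloor$ is below, equal to, or above $j$.

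If $\lfloor Y\rfloor\neq j$, then $Z_j$ determines $U_j$. If $\lfloor Y\rfloor=j$, then $U_1=\cdots=U_{j-1}=1$. Therefore $H(U_j|Z_j)=H(U_j|Y,U^{j-1})$, and $R_j=I(U_j;Y|U^{j-1})\geqslant0$. These rates sum to $I(V;Y)=C$. ∎

## VI. Conclusion

For memoryless MLR cells, the exponential growth of page read latency with the number of bits per cell comes from the conventional use of one page per bit. With more pages of smaller size, $r\geqslant3$ reads come within $O(r^{-2})$ of capacity, uniformly in the channel and without cooperation between the page encoders. For Gaussian and normal-Laplace noise, no code with thresholds fixed in advance has a better order. One read still gives a bounded gap on MLR channels if cells are labeled in groups, which single-cell labelings with DS decoding cannot achieve.

We do not know whether two reads give a bounded gap for single-cell labelings on all MLR channels. The best constants, the effect of requiring equal page rates, and the effect of inter-cell interference also remain open.
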